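\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Orth}{\mathrm{O}}

\title{Full-Matrix Clipping Costs Memory or Passes: A Nearly Tight Trade-off for Private Gradient Averaging in Fixed-Order Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping gradients in a geometry built from their full second-moment matrix can lower the privacy error of their average from order $\sqrt d/n$ to order $\sqrt k/n$, where $k$ is an effective dimension. Scalable methods use a compressed geometry instead. We determine how much of the gain any $(\epsilon,\delta)$-differentially private algorithm can keep when it reads a worst-case dataset $p$ times, in a fixed order, with limited memory. Consider $n\gtrsim k\log(1/\delta)/\epsilon$ gradients in the unit ball, with ridge leverage at most $k$, whose second-moment matrix has second eigenvalue at most $\rho/k$. Let $\epsilon\le1$ and $e^{-d/128}\le\delta\le n^{-2}$. For $p\le\sqrt{\rho d/k}$ and any memory between $\tO(d)$ and $k^2/\mathrm{poly}(p\log d)$ bits, the optimal error is
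\[
\frac{\sqrt d}{n}\,\min\Big\{1,\frac{\sqrt\rho}{p}\Big\},
\]
up to factors polynomial in $\log(nd/\delta)$ and $1/\epsilon$. A matrix-free algorithm with a damped full-matrix geometry attains it. Without the eigenvalue condition, no algorithm in this memory range beats isotropic noise by more than a constant factor. With $\tO(d+k^2)$ bits, $O(\log(1/\delta)/\epsilon)$ passes give the whole gain. The lower bound is unconditional.
\end{abstract}

\section{Introduction}

Differentially Private Stochastic Gradient Descent (DPSGD)~\cite{abadi} clips each gradient to a Euclidean ball and adds isotropic noise. Its error therefore grows with the dimension $d$, even when the gradients occupy far fewer directions. Xu, Ranbaduge, Rakotoarivelo and Smith~\cite{xu} minimize a bound on the clipping bias at fixed total noise and obtain the geometry $G^\star\propto F^{-1/2}$, where $F$ is the gradient second-moment matrix. This matrix is too large to maintain, so their algorithm CA-DPSGD keeps only a diagonal. They leave cross-parameter correlations to future work.

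This raises the question of whether some method can obtain the benefit of the full geometry with the memory of a diagonal one. Counting the entries of $F$ does not answer it. The output is a single vector, and noise with covariance $F$ can be sampled in one pass as a random combination of the gradients. The real difficulty is that a private algorithm must also check that its noise covers each gradient it uses.

We show that this check costs either memory or passes, and we find the exchange rate. Our results concern one gradient average, on worst-case datasets read in a fixed order, under Assumption~\ref{ass}. The effective dimension $k$ and the spectral parameter $\rho$ are defined in Section~\ref{sec:prelim}. \textbf{We make three contributions.}
\begin{itemize}
\item With $p$ passes and at most $k^2/\mathrm{poly}(p\log d)$ bits, where this bound is at least $d$, no private algorithm improves on isotropic noise by more than a factor $O(1+p\log d/\sqrt\rho)$. No form is assumed for the algorithm, and the bound persists for arbitrarily large $n$ within Assumption~\ref{ass} (Theorem~\ref{thm:lower}).
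\item A matrix-free algorithm with $\tO(d)$ bits matches this bound for $p\le\sqrt{\rho d/k}$, up to factors polynomial in $\log(nd/\delta)$ and $1/\epsilon$ (Corollary~\ref{cor:tight}).
\item The memory exponent is sharp. With $\tO(d+k^2)$ bits, $O(\log(1/\delta)/\epsilon)$ passes give the guarantee that $G^\star$ would give if $F$ were public (Theorem~\ref{thm:upper}).
\end{itemize}

\section{Related Work}

Adaptive clipping geometries include diagonal ones~\cite{adaclip,plan,xu} and the covariance-based GeoClip~\cite{geoclip}. Dagan et al.~\cite{dagan} gave dimension-free rates for known covariance. Brown et al.~\cite{bgsuz} introduced noise shaped by a covariance that is never released, and Brown, Hopkins and Smith~\cite{bhs} made this efficient through a stable filter. Our algorithm is a damped, low-memory version of their filter. Closest to our lower bound, Gaucher et al.~\cite{gaucher} showed that an unknown subspace forces the isotropic rate when there are too few samples to span it. That obstruction is statistical and disappears with more samples. We show that limited memory restores it, although the data determine the subspace.

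Space lower bounds caused by privacy were proved under cryptographic assumptions by Dinur et al.~\cite{dinur}, and unconditionally for user-level continual release by Epasto, Lyu and Manurangsi~\cite{elm}. We consider record-level privacy and a single released average. Without privacy, nearly quadratic memory bounds are known for one-pass linear prediction and regression~\cite{dks,ssv}, and for matrix rank with $o(\sqrt{\log d})$ passes~\cite{chen}. Our bound allows polynomially many passes. The hard instance draws on the chains that Arjevani and Shamir~\cite{as} use against a restricted class of distributed algorithms, and on cycle problems for permutations~\cite{vy,an}. The analysis uses round elimination~\cite{nw} and a direct product argument in the style of~\cite{nrs}. Its new steps are Lemma~\ref{lem:capture} and the integration by parts that proves Lemma~\ref{lem:sign}.

\section{Preliminaries}
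\label{sec:prelim}

A dataset is a sequence $g_1,\dots,g_n$ in the unit ball of $\R^d$. We write $\bar g=\frac1n\sum_i g_i$ and $F=\frac1n\sum_i g_ig_i^\top$. Unmarked norms are Euclidean or operator norms, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. We put $\Lambda=\ln(1/\delta)$. The letters $c,C$ denote absolute constants, and $\tO,\widetilde\Theta$ hide factors polynomial in $\log(nd/\delta)$ and $1/\epsilon$.

For $1\le\rho\le k\le d$, the class $\cD(k,\rho)$ consists of the datasets with
\begin{equation}
\label{eq:class}
\max_i\; g_i^\top(F+d^{-2}I)^{-1}g_i\le k,\qquad \lambda_2(F)\le\rho/k .
\end{equation}
The first condition says that the effective dimension is at most $k$ and that no record is an outlier. The second holds whenever the covariance $F-\bar g\bar g^\top$ has norm at most $\rho/k$, and it is vacuous for $\rho=k$. An algorithm \emph{has error $\alpha$} if, on every dataset in $\cD(k,\rho)$, its output is within $\alpha$ of $\bar g$ with probability at least $2/3$. Privacy is required on all datasets.

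\begin{assumption}
\label{ass}
$d\ge C$, $\;0<\epsilon\le1$, $\;e^{-d/128}\le\delta\le n^{-2}$, and $n\ge Ck\Lambda/\epsilon$.
\end{assumption}

A \emph{$p$-pass, $S$-bit algorithm} reads $g_1,\dots,g_n$ in this order $p$ times and keeps at most $S$ bits between consecutive records. It knows its position, has a read-only random tape, and may apply any measurable update. Its output is a function of the final state and the tape. Only the output has to be private.

\medskip\noindent\textbf{Two Benchmarks.}
Isotropic Gaussian noise gives error $O(\sqrt{d\Lambda}/(n\epsilon))$ with one pass and $\tO(d)$ bits. Now suppose that $F_0=F+d^{-2}I$ were public, and use the geometry $G=F_0^{-1/2}$ of~\cite{xu}. Averaging \eqref{eq:class} gives $\Tr(FF_0^{-1})\le k$. By Cauchy--Schwarz, $g_i^\top Gg_i\le\sqrt k$ and
\[
\Tr(G^{-1})\le\Tr(FF_0^{-1/2})+1\le\sqrt{\Tr(F)\,\Tr(FF_0^{-1})}+1\le\sqrt k+1 .
\]
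Clipping at $G$-norm $k^{1/4}$ thus has no bias, and the matching noise gives error $O(\sqrt{k\Lambda}/(n\epsilon))$. We call this the \emph{full-matrix rate}.

\section{Clipping with Limited Memory}

\subsection{The Cost of the Optimal Geometry}

The lower bound rests on a communication game. There are $L=K(2p+1)$ players, split into $K$ consecutive groups of $2p+1$. Player $\ell$ holds an orthogonal matrix $A_\ell$. An \emph{$S$-bit protocol} has $p$ rounds, and in each round the groups take turns. The players of a group, numbered $-p,\dots,p$, speak from the outside in, in the order $p,-p,p-1,-(p-1),\dots,0$. Each writes $S$ bits on a public board. Public coins are allowed, and acceptance depends on the board and the coins.

For $\Pi\in\Orth(2r)$, let $\mu_\Pi$ be the law of $(A_1,\dots,A_L)$ under which $A_L\cdots A_1=\Pi$ and the products $A_\ell\cdots A_1$, $\ell<L$, are independent and Haar distributed. For $R\in\Orth(r)$ put $\bar R=\mathrm{diag}(I_r,R)$.

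\begin{lemma}[Hidden Sign]
\label{lem:sign}
Let $1\le S\le cr^2/p^6$ and $\eta>0$. Let $R$ be Haar on $\Orth(r)$, let $\Gamma$ be an independent $2r\times2r$ standard Gaussian matrix, and let $\Xi$ be the orthogonal polar factor of $I+\eta\Gamma$. The acceptance probabilities of any $S$-bit protocol under $\mu_{\bar R\Xi}$ and under $\mu_{-\bar R\Xi}$, averaged over $R$ and $\Xi$, differ by at most $5r^{3/2}2^{-K}/\eta$.
\end{lemma}

Appendix~\ref{app:sign} contains the proof. For small $\eta$, the lemma says that the players cannot tell whether their product acts nearly as $+1$ or nearly as $-1$ on the first $r$ coordinates.

We turn the matrices into a chain of gradients and add a few probe gradients. With sign $+1$, the probes are nearly short combinations of the chain, so the dataset lies in $\cD(k,\rho)$ and must be averaged accurately. With sign $-1$, each probe has an independent Gaussian component outside the span of the chain, and an accurate average violates privacy. An algorithm that cannot see the sign cannot meet both demands.

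\begin{theorem}[Lower Bound]
\label{thm:lower}
Under Assumption~\ref{ass}, put $\bar\rho=\min\{\rho,(p\ln d)^2\}$ and suppose that
\begin{equation}
\label{eq:memory}
\max\{S,d\}\le\frac{c\,k^2}{\bar\rho^{\,2}\,p^8\ln^2d}.
\end{equation}
Then every $(\epsilon,\delta)$-DP, $p$-pass, $S$-bit algorithm with error $\alpha$ on $\cD(k,\rho)$ satisfies
\begin{equation}
\label{eq:lower}
\alpha> c\,\frac{\sqrt{d\Lambda}}{n\epsilon}\,\min\Big\{1,\frac{\sqrt\rho}{p\ln d}\Big\}.
\end{equation}
In particular, if $\max\{S,d\}\le ck^2/(p^{12}\ln^6d)$, then isotropic Gaussian noise is optimal on $\cD(k,k)$ up to a constant factor.
\end{theorem}

We prove the theorem in Appendix~\ref{app:lower}. Without privacy, one pass and $\tO(d)$ bits give $\bar g$ to inverse polynomial accuracy, so the cost is due to privacy.

\subsection{A Matching Algorithm: Damped Full-Matrix Clipping}

Algorithm~\ref{alg} uses the geometry of $F+\lambda I$ without releasing it. Let $h=\lceil C_1\Lambda/\epsilon\rceil$. Let $J\subseteq[n]$ contain each index independently with probability $q$. For weights $w\in[0,1]^n$, with sets identified with their indicators, define
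\[
\nu=qn\lambda,\qquad M(w)=\nu I+\sum_{j\in J}w_jg_jg_j^\top,\qquad \theta_\ell=\frac{2k}{qn}\Big(1+\frac1h\Big)^{\ell}.
\]
The \emph{matrix-free version} takes $q=1$ and any $\lambda\in[1/d,1/k]$. The \emph{sketched version} takes $q=C_2kh/n$ and $\lambda=1/d$, and aborts if $|J|>2qn$. Here $C_1,C_2,C_3$ are large constants, and the constant in Assumption~\ref{ass} is chosen so that $n\ge C_2kh$.

The routine $\textsc{Test}(x)$ is the usual propose-test-release step~\cite{ptr}. It adds to $x$ a Laplace variable of scale $12/\epsilon$ conditioned on $[-h/3,h/3]$, and aborts if the sum exceeds $h/2$. It always passes when $x\le1$ and always aborts when $x\ge h-3$. It is $(\epsilon/4,\delta/8)$-DP for statistics of sensitivity $3$. An aborted run outputs $0$.

\begin{algorithm}[t]
\small
\caption{Damped Full-Matrix Clipping}
\label{alg}
\begin{algorithmic}[1]
\STATE (Matrix-free version only.) Put $\beta=n\rho/k$. Compute $\hat\lambda_2$ within a factor $e^{1/h}$ of $\lambda_2(nF+\beta I)$, and run $\textsc{Test}\big(h\ln(\hat\lambda_2/(2\beta))\big)$.
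\STATE $X\leftarrow[n]$
\FOR{$\ell=2h$ down to $0$}
\REPEAT
\STATE Estimate $g_i^\top M(X)^{-1}g_i$ for all $i\in X$, within a factor $(1+1/h)^{1/2}$.
\STATE Remove from $X$ every $i$ whose estimate exceeds $\theta_\ell(1+1/h)^{1/2}$.
\UNTIL{nothing is removed}
\STATE $\hat X_\ell\leftarrow X$
\ENDFOR
\STATE Run $\textsc{Test}$ on the score $\min\{h,\ \min_\ell(\ell+n-|\hat X_\ell|)\}$.
\STATE $w_i\leftarrow\frac1h\sum_{\ell=h+1}^{2h}\mathbf 1[i\in\hat X_\ell]$ and $\sigma^2\leftarrow C_3\theta_0\Lambda/\epsilon^2$
\RETURN $\frac1n\big(\sum_iw_ig_i+\cN(0,\sigma^2M(w))\big)$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Stable Clipping Weights.}
The nested sets, the score and the averaged weights follow~\cite{bhs}. We cut the loop short once $h$ records have been removed. This does not change the output. The remaining levels cannot affect the score, and if the cut happens above level $h$, then the score is $h$ and the run aborts. So Line~5 runs at most $3h+1$ times, and only $h$ indices and their levels are stored.

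\medskip\noindent\textbf{Matrix-Free Geometry.}
The matrix-free version carries out Line~5 by solving a few linear systems in $M(X)$ with Chebyshev iteration, at one pass per step. About $\sqrt{\rho/(k\lambda)}$ steps suffice, so $p$ passes pay for damping $\lambda\approx\rho/(kp^2)$. Appendix~\ref{app:impl} implements both versions.

\section{Theoretical Analysis}

\noindent\textbf{Privacy Guarantee.}
\begin{theorem}
\label{thm:privacy}
Under Assumption~\ref{ass}, both versions of Algorithm~\ref{alg} are $(\epsilon,\delta)$-DP on all datasets in the unit ball.
\end{theorem}
Appendix~\ref{app:privacy} contains the proof.

\medskip\noindent\textbf{Accuracy Guarantee.}
\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass}, the following hold on $\cD(k,\rho)$. The pass and memory bounds hold on all datasets.
\begin{enumerate}
\item[(a)] The matrix-free version has error $O(\sqrt{kd\lambda\Lambda}/(n\epsilon))$. It uses $\tO(\sqrt{\rho/(k\lambda)})$ passes and $\tO(d)$ bits.
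\item[(b)] The sketched version has error $O(\sqrt{k\Lambda}/(n\epsilon))$. It uses $O(\Lambda/\epsilon)$ passes and $\tO(d+k^2)$ bits.
\end{enumerate}
\end{theorem}
We prove this in Appendix~\ref{app:upper}. Together with Theorem~\ref{thm:lower}, it gives the trade-off.

\medskip\noindent\textbf{Optimality.}
\begin{corollary}
\label{cor:tight}
Under Assumption~\ref{ass}, there is $S_0=\tO(d)$ with the following property. If $p\le\sqrt{\rho d/k}$, $S\ge S_0$ and \eqref{eq:memory} holds, then the optimal error on $\cD(k,\rho)$ of $(\epsilon,\delta)$-DP, $p$-pass, $S$-bit algorithms is
\[
\widetilde\Theta\Big(\frac{\sqrt d}{n}\min\Big\{1,\frac{\sqrt\rho}{p}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. Write the pass bound in Theorem~\ref{thm:upper}(a) as $B\sqrt{\rho/(k\lambda)}$ with $1\le B=\tO(1)$, and put $\lambda=B^2\rho/(kp^2)\ge1/d$. If $\lambda\le1/k$, apply Theorem~\ref{thm:upper}(a). Otherwise $p<B\sqrt\rho$, and isotropic noise suffices.
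\end{proof}

For example, take $\rho=1$, $k=d^{0.9}$, constant $\epsilon$, and $n,1/\delta$ polynomial in $d$. For every memory between $\tO(d)$ and $d^{1.39}$ bits and every $p\le d^{0.05}$, the best gain over isotropic noise is a factor $\widetilde\Theta(p)$. In this memory range, $\widetilde\Theta(d^{0.05})$ passes are necessary and sufficient for the full-matrix rate. With $\tO(d^{1.8})$ bits, $O(\log d)$ passes suffice.

\medskip\noindent\textbf{Consequence for DPSGD Variants.}
Let $f(x)=\frac1n\sum_i(\frac12\|x\|^2-\langle g_i,x\rangle)$, so that $\nabla f(x)=x-\bar g$. Consider a private optimizer that takes $T$ steps, scans each minibatch in storage order, and holds $S$ bits in total. However it samples its minibatches, it is a $T$-pass algorithm. Methods that only sum statistics over each minibatch, such as CA-DPSGD, can be run in this way. If Assumption~\ref{ass} and \eqref{eq:memory} hold with $p=T$, then on some dataset in $\cD(k,\rho)$ the norm $\|\nabla f(x_T)\|$ exceeds the right side of \eqref{eq:lower} with probability more than $1/3$. This applies equally to diagonal, low-rank and Kronecker-factored geometries that fit in the memory.

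\section{Conclusion}

We determined, up to $\tO(1)$ factors and within the memory range \eqref{eq:memory}, how the error of private gradient averaging falls with the number of passes. A damped full-matrix geometry, applied in nearly linear memory, is optimal in that range. Two limitations remain. The hard dataset chooses its storage order, so the lower bound counts steps rather than epochs for random minibatches, and it does not cover i.i.d.\ streams. We also do not claim that the power of $p$ in \eqref{eq:memory} is the best possible.

\appendix

\section{Proof of Lemma~\ref{lem:sign}}
\label{app:sign}

We first show that protocols have exponentially small correlation with a product of \emph{independent} Haar matrices. Integration by parts then turns this into indistinguishability. We write $P_V$ for the orthogonal projection onto $V$ and $\langle A,U\rangle=\Tr(A^\top U)$.

\begin{lemma}
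\label{lem:haar}
Let $A$ be Haar on $\Orth(r)$, and let $\mathcal U$ be a finite set of matrices of Frobenius norm at most $a$. Then $\E\max_{U\in\mathcal U}\langle A,U\rangle\le a\sqrt{6\ln|\mathcal U|/r}$.
\end{lemma}
\begin{proof}
Write a standard Gaussian matrix as $\Gamma=A(\Gamma^\top\Gamma)^{1/2}$. The two factors are independent, and $\E[\Gamma\mid A]=(\E\varsigma)A$, where $\varsigma$ is a uniformly chosen singular value of $\Gamma$. We have $\E\varsigma^2=r$ and $\E\varsigma^4=r(2r+1)$. H\"older's inequality gives $(\E\varsigma)^2\ge(\E\varsigma^2)^3/\E\varsigma^4\ge r/3$. By Jensen's inequality, $\langle A,U\rangle$ is subgaussian with variance proxy $3a^2/r$. The claim is the usual bound for a maximum of subgaussian variables.
\end{proof}

Fix an integer $m\ge1$ and put $\gamma=12\sqrt{m/r}$. Call a subspace \emph{small} if its dimension is at most $m$. The unit sphere of a small subspace has a $1/4$-net of size at most $9^m$; for the zero subspace we use $\{0\}$. For such nets of $V$ and $W$, every matrix $B$ satisfies $\|P_WBP_V\|\le2\max_{v,w}w^\top Bv$.

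\begin{lemma}[Capturing Subspace]
\label{lem:capture}
Let $A$ be Haar on $\Orth(r)$, and let $Z$ take at most $e^{m^2}$ values. Let $(V,W)$ be a random pair of small subspaces that is conditionally independent of $A$ given $Z$. Then there is a small subspace $Q=Q(A,Z)$ with
\[
\E\|P_W(I-P_Q)AP_V\|\le\gamma .
\]
\end{lemma}
\begin{proof}
For each value $z$, draw $m$ independent pairs $(V_{z,i},W_{z,i})$ from the law of $(V,W)$ given $Z=z$. Draw this table independently of everything else, and fix nets for its entries. Put $V_i=V_{Z,i}$, $W_i=W_{Z,i}$ and $Q_0=\{0\}$.

For $i=1,\dots,m$, let $\tau_i=\|P_{W_i}(I-P_{Q_{i-1}})AP_{V_i}\|$. Choose net points $v_i\in V_i$ and $w_i\in W_i$ such that $u_i=(I-P_{Q_{i-1}})w_i$ satisfies $u_i^\top Av_i\ge\tau_i/2$. Set $Q_i=Q_{i-1}+\mathrm{span}(w_i)$.

The $u_i$ are orthogonal and have norm at most $1$. Hence $U=\sum_iu_iv_i^\top$ has Frobenius norm at most $\sqrt m$. Given the table, $U$ is determined by $Z$ and the chosen net points, so it lies in a fixed set of size at most $e^{m^2}9^{2m^2}\le e^{6m^2}$. Since $A$ is independent of the table, Lemma~\ref{lem:haar} gives
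\[
\sum_i\E\tau_i\le2\,\E\langle A,U\rangle\le2\sqrt m\sqrt{36m^2/r}=m\gamma .
\]
Pick $i$ with $\E\tau_i\le\gamma$. Given $A$, $Z$ and the table entries of index less than $i$, the pairs $(V_i,W_i)$ and $(V,W)$ have the same law. Therefore $\E\|P_W(I-P_{Q_{i-1}})AP_V\|\le\gamma$. Fix a table for which this bound holds, and take $Q=Q_{i-1}$.
\end{proof}

\begin{lemma}[One Group]
\label{lem:group}
Let $K=1$ and $1\le S\le cr^2/p^6$. Let $A_{-p},\dots,A_p$ be independent and Haar on $\Orth(r)$. The transcript $T$ of any deterministic $S$-bit protocol satisfies $\E\big\|\E[A_p\cdots A_{-p}\mid T]\big\|\le1/2$.
\end{lemma}
\begin{proof}
Take $m=\lfloor r/(576(2p+1)^2)\rfloor$. Then $(2p+1)\gamma\le1/2$, and $m^2\ge p(2p+1)S$ if $c$ is small. So every prefix of $T$ takes at most $e^{m^2}$ values. Let $B_j=A_j\cdots A_{-j}$, and let $T_j$ be the transcript of the first $j$ rounds. We prove the following claim by induction on $j$.

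\emph{For any fixed values of the $A_\ell$ with $|\ell|>j$, and any small subspaces $V,W$ that are functions of $T_j$, we have $\E\|P_WB_jP_V\|\le(2j+1)\gamma$.}

For $j=0$ the subspaces are constant, and Lemma~\ref{lem:haar} gives the bound $2\sqrt{12m\ln9/r}\le\gamma$.

Let $j\ge1$. Let $Z$ be the transcript up to and including the round-$j$ messages of players $j$ and $-j$. Each value of $Z$ defines a product set of inputs, so the unfixed matrices are independent given $Z$. By the speaking order, $T_j$ is a function of $Z$ and the $A_\ell$ with $|\ell|<j$.

Apply Lemma~\ref{lem:capture} to $A_{-j}$ and the pair $(V,(A_jB_{j-1})^\top W)$. It gives a small $Q=Q(A_{-j},Z)$ with
\[
\E\|P_WA_jB_{j-1}A_{-j}P_V\|\le\gamma+\E\|P_WA_jB_{j-1}P_Q\|=\gamma+\E\|P_{B_{j-1}Q}A_j^\top P_W\| .
\]
Apply it again to $A_j^\top$ and the pair $(W,B_{j-1}Q)$. It gives a small $Q'=Q'(A_j,Z)$ with
\[
\E\|P_{B_{j-1}Q}A_j^\top P_W\|\le\gamma+\E\|P_{B_{j-1}Q}P_{Q'}\|=\gamma+\E\|P_{Q'}B_{j-1}P_Q\| .
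\]
Now fix $A_j$ and $A_{-j}$ as well. By the speaking order, $Z$ becomes a function of $T_{j-1}$, and so do $Q$ and $Q'$. The induction hypothesis bounds the last expectation by $(2j-1)\gamma$, which proves the claim.

Finally, take $j=p$, and let $V$ and $W$ be spanned by the top right and left singular vectors of $\E[B_p\mid T]$.
\end{proof}

\begin{lemma}[All Groups]
\label{lem:product}
Let $1\le S\le cr^2/p^6$, and let $A_1,\dots,A_L$ be independent and Haar on $\Orth(r)$. Every $S$-bit protocol satisfies $\big\|\E[\mathbf 1_{\mathrm{accept}}\,A_L\cdots A_1]\big\|\le2^{-K}$.
\end{lemma}
\begin{proof}
Fix the public coins. Given a partial transcript, the inputs are independent, and each is Haar conditioned on a set. Define the \emph{value} of a group as the supremum of
\[
\E\big\|\E[\text{product of the group}\mid\text{final transcript}]\big\|
\]
over all deterministic ways for this group alone to use its remaining turns, starting from its current sets. Initially every value is at most $1/2$, by Lemma~\ref{lem:group}.

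A message partitions one player's set into at most $2^S$ parts. It leaves the other groups' values unchanged. The expected new value of the speaker's group is at most its old value, because this partition is one of the options in the supremum. So the product of the $K$ values is a supermartingale.

At the end, this product equals $\prod_i\|M_i\|$, where $M_i$ is the conditional mean of the product of group $i$. By conditional independence, $\E[A_L\cdots A_1\mid T]=M_K\cdots M_1$. Hence $\E\|\E[A_L\cdots A_1\mid T]\|\le2^{-K}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $\varphi(\Pi)$ be the acceptance probability under $\mu_\Pi$. We claim that, for all fixed $Y,Y'\in\Orth(2r)$,
\begin{equation}
\label{eq:coset}
\big\|\E_R[\varphi(Y\bar RY')\,R]\big\|\le2^{-K}.
\end{equation}
Let the players hold independent Haar matrices $R_\ell\in\Orth(r)$, and put $R=R_L\cdots R_1$. They draw public Haar matrices $U_1,\dots,U_{L-1}\in\Orth(2r)$, set $U_0=Y'^\top$ and $U_L=Y$, and run the protocol on $A_\ell=U_\ell\bar R_\ell U_{\ell-1}^\top$. Given the $R_\ell$, these inputs have law $\mu_{Y\bar RY'}$. So \eqref{eq:coset} follows from Lemma~\ref{lem:product}.

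For any $2r\times2r$ matrix $X$, define $\psi(X)=\E\,\varphi(\mathrm{pol}(X+\eta\Gamma))$, where $\mathrm{pol}$ is the orthogonal polar factor. This is a Gaussian convolution of a bounded function. It is therefore smooth, with derivative $\eta^{-1}\E[\varphi(\mathrm{pol}(X+\eta\Gamma))\langle\Gamma,\Delta\rangle]$ in direction $\Delta$. For orthogonal $X$, replacing $\Gamma$ by $X\Gamma$ gives
\[
\psi(X)=\E\,\varphi(X\Xi),\qquad \partial_\Delta\psi(X)=\eta^{-1}\E[\varphi(X\Xi)\langle\Gamma,X^\top\Delta\rangle].
\]
Let $\Omega=\left(\begin{smallmatrix}0&-I_r\\ I_r&0\end{smallmatrix}\right)$ and $\chi(t)=\E_R\,\psi(e^{t\Omega}\bar R)$. Since $e^{\pi\Omega}=-I$, the two acceptance probabilities are $\chi(0)$ and $\chi(\pi)$. The matrix $\bar R^\top\Omega\bar R=\left(\begin{smallmatrix}0&-R\\ R^\top&0\end{smallmatrix}\right)$ is linear in $R$. Writing $\Gamma_{12},\Gamma_{21}$ for the off-diagonal blocks of $\Gamma$, we get
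\[
\chi'(t)=\eta^{-1}\,\E_\Gamma\big\langle\Gamma_{21}^\top-\Gamma_{12},\ \E_R[\varphi(e^{t\Omega}\bar R\Xi)R]\big\rangle .
\]
The expected nuclear norm of $\Gamma_{21}^\top-\Gamma_{12}$ is at most $\sqrt r\cdot\sqrt{2r^2}$. By \eqref{eq:coset}, $|\chi'(t)|\le\sqrt2\,r^{3/2}2^{-K}/\eta$. Integrating over $[0,\pi]$ proves the lemma, since $\pi\sqrt2<5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We may assume $S\ge1$. Below, $o(1)$ tends to $0$ as $d\to\infty$, uniformly in the other parameters. Set
\begin{gather*}
K=\lceil6\log_2d\rceil,\qquad L=K(2p+1),\qquad\eta=d^{-3},\qquad r=\Big\lfloor\frac{k}{17\bar\rho L}\Big\rfloor,\\
s=\frac{\sqrt{\bar\rho}}{L}\le1,\qquad b=\Big\lfloor\frac{\Lambda}{4\epsilon}\Big\rfloor,\qquad N=\Big\lfloor\sqrt{\frac{d}{128\Lambda}}\Big\rfloor .
\end{gather*}
If the constant in \eqref{eq:memory} is small enough, then Lemma~\ref{lem:sign} applies and $N+1\le r$. Assumption~\ref{ass} gives $b,N\ge1$ and $Nb\le n/2$. Suppose that an algorithm has error $\alpha=sbN/(56n)$. This quantity is at least the right side of \eqref{eq:lower} for small $c$, so it suffices to reach a contradiction.

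\medskip\noindent\textbf{The dataset.}
Draw $(A_\ell)\sim\mu_\Pi$ with $\Pi=\pm\bar R\Xi$, as in Lemma~\ref{lem:sign}. Let $d'=2r(L+1)\le d/4$, and let $\iota_0,\dots,\iota_L:\R^{2r}\to\R^{d'}$ be the inclusions of the coordinate blocks. Put $a_0=a_L=L^{-1/2}$ and $a_\ell=1$ otherwise. Define
\[
H_\ell=a_{\ell-1}\iota_{\ell-1}-a_\ell\iota_\ell A_\ell,\qquad H=[H_1\ \cdots\ H_L],\qquad y_j=(\iota_0-\iota_L)e_{j+1}\quad(0\le j\le N).
\]
Let $\Phi\in\R^{d\times d'}$ have independent $\cN(0,1/d)$ entries. The records are as follows.
\begin{itemize}
\item \emph{Chain records.} Player $\ell$ contributes every column of $\Phi H_\ell/16$ and of $-\Phi H_\ell/16$, each $b'=\lfloor n/(8rL)\rfloor$ times. These at most $n/2$ records are stored in the players' speaking order.
\item \emph{Probes.} Next come $b$ copies of $x_j=s\Phi(y_0+y_j)/16$ for each $j=1,\dots,N$.
\item Zeros fill the remaining positions.
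\end{itemize}
Any record of norm greater than $1$ is replaced by zero. Let $\mathcal G$ be the event that $\|\Phi\|\le2$ and $\|\Xi-I\|\le d^{-2}$. We have $\|\Xi-I\|\le2\eta\|\Gamma\|$, so standard bounds on Gaussian matrices give $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$ no record is replaced. The chain records cancel, so on $\mathcal G$ we have $\bar g=\frac bn\sum_jx_j$.

\medskip\noindent\textbf{With sign $+$, the dataset is in $\cD(k,\rho)$ on $\mathcal G$.}
Let $\tilde H=\Phi H/16$. The chain contributes $\frac{2b'}n\tilde H\tilde H^\top$ to $F$, where $\frac1{8rL}\le\frac{2b'}n\le\frac1{4rL}$. Hence, for any vectors $u$ and $e$,
\[
g=\tilde Hu+e\quad\Longrightarrow\quad g^\top(F+d^{-2}I)^{-1}g\le8rL\|u\|^2+d^2\|e\|^2 .
\]
For a chain record this is at most $8rL\le k$. For a probe, put $v=e_1+e_{j+1}$. Telescoping gives
\[
y_0+y_j=\sqrt L\sum_{\ell=1}^LH_\ell A_{\ell-1}\cdots A_1v+\iota_L(\Pi-I)v .
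\]
Since $\bar Rv=v$, we have $(\Pi-I)v=\bar R(\Xi-I)v$. So $x_j=\tilde Hu+e$ with $\|u\|^2=2s^2L^2=2\bar\rho$ and $\|e\|\le d^{-2}$. Its leverage is at most $16\bar\rho rL+1\le k$.

Next, $\|H\|^2\le4$ and $r\ge k/(34\bar\rho L)$. The chain part of $F$ therefore has norm at most $1/(64rL)\le\frac{34}{64}\rho/k$. The vectors $y_0+y_j$ have Gram matrix $2(I+\mathbf 1\mathbf 1^\top)$, so the probe part has second eigenvalue at most $b/(32n)\le1/(128k)$. Weyl's inequality gives $\lambda_2(F)\le\rho/k$.

\medskip\noindent\textbf{Accuracy transfers to sign $-$.}
Treat $\Phi$ and the random tape as public coins. The players simulate one pass per round by writing the memory state on the board. The last speaker also processes the probes and zeros. They accept if the output $\hat g$ is within $\alpha$ of $\frac bn\sum_jx_j$, which is a public vector. With sign $+$, they accept with probability at least $2/3-o(1)$. Since $5r^{3/2}2^{-K}/\eta\le5d^{-3/2}$, Lemma~\ref{lem:sign} shows that the same holds with sign $-$.

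\medskip\noindent\textbf{With sign $-$, the probes have fresh Gaussian components.}
Define
\[
W=(3L-1)^{-1/2}\sum_{\ell=0}^La_\ell^{-1}\iota_\ell A_\ell\cdots A_1 .
\]
Then $W^\top W=I$ and $W^\top H=0$. With $\kappa=\sqrt{L/(3L-1)}\ge1/\sqrt3$,
\[
W^\top y_j=\kappa(I-\Pi^\top)e_{j+1}=\kappa(I+\Xi^\top)e_{j+1}.
\]
Condition on $\Xi$, on the $A_\ell$, and on $\Phi(I-WW^\top)$. This fixes the chain records, while $\Phi W$ still has independent $\cN(0,1/d)$ entries. For fixed vectors $x_j^0$, we can write
\[
x_j=x_j^0+\frac{s\kappa}8z_j,\qquad z_j=\zeta_0+\zeta_j,\qquad\zeta_j=\tfrac12\Phi W(I+\Xi^\top)e_{j+1}.
\]
The rows of $(\zeta_0,\dots,\zeta_N)$ are independent Gaussians with covariance $\Sigma/d$, where $\Sigma$ is a principal submatrix of $I-\frac14(I-\Xi)(I-\Xi)^\top$. If $\|\Xi-I\|\le d^{-2}$, then $\|\Sigma-I\|\le d^{-4}$. By Pinsker's inequality, the $\zeta_j$ are then within total variation distance $o(1)$ of independent $\cN(0,I/d)$ vectors.

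Let $\bar z=\frac1N\sum_{j\ge1}z_j$ and $\hat z=\frac8{s\kappa N}\big(\frac nb\hat g-\sum_jx_j^0\big)$. Acceptance implies $\|\hat z-\bar z\|\le8n\alpha/(s\kappa bN)\le1/4$. So we can fix the conditioned variables such that, for exactly independent $\zeta_j\sim\cN(0,I/d)$,
\begin{equation}
\label{eq:acc}
\Pr[\|\hat z-\bar z\|\le1/4]\ge1/2 .
\end{equation}
Here $\hat z$ is a randomized function of $z_1,\dots,z_N$, and changing one $z_j$ changes at most $b$ records.

\medskip\noindent\textbf{Tracing.}
We finish with a fingerprinting argument~\cite{buv,dssuv}, using group privacy as in~\cite{su}. Let $u=\hat z/\|\hat z\|$, or a fixed unit vector if $\hat z=0$. We have $\|\bar z\|\ge0.9$ with probability $1-o(1)$. When this and the event in \eqref{eq:acc} hold, $\langle u,\bar z\rangle\ge\|\bar z\|-1/2\ge0.4$.

By Gaussian conditioning, $\zeta_0=\frac N{N+1}\bar z+\xi$, where $\xi\sim\cN(0,I/((N+1)d))$ is independent of $z_1,\dots,z_N$ and $u$. Thus
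\[
\sum_{j=1}^N\langle u,\zeta_j\rangle=\frac N{N+1}\langle u,\bar z\rangle-N\langle u,\xi\rangle .
\]
The last term has mean zero and variance at most $N/d=o(1)$. So the sum is at least $1/8$ with probability at least $1/3$, and some $j\ge1$ satisfies
\[
\Pr[\langle u,\zeta_j\rangle\ge1/(8N)]\ge1/(3N).
\]
Compute $u'$ in the same way as $u$, but with $\zeta_j$ replaced by an independent copy. Then $u'$ is independent of $\zeta_j$, so $\Pr[\langle u',\zeta_j\rangle\ge1/(8N)]\le e^{-d/(128N^2)}\le\delta$. Group privacy for $b$ records, with $e^{b\epsilon}\le\delta^{-1/4}$, gives
\[
\frac1{3N}\le e^{b\epsilon}\delta+be^{b\epsilon}\delta\le2b\delta^{3/4}.
\]
Hence $1\le3n\delta^{3/4}\le3/\sqrt n$, a contradiction. This proves \eqref{eq:lower}.

For the last statement of the theorem, its hypothesis forces $k\ge(p\ln d)^2$. With $\rho=k$ we then have $\bar\rho=(p\ln d)^2$, so \eqref{eq:memory} holds and the minimum in \eqref{eq:lower} equals $1$. \qed

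\section{Implementation of Algorithm~\ref{alg}}
\label{app:impl}

\begin{lemma}
\label{lem:impl}
Both versions run on every dataset within the pass and memory bounds of Theorem~\ref{thm:upper}. Except with probability $\delta/200$, all estimates computed in Lines~1 and~5 have the stated accuracy. Rounding in the final step changes the output law by at most $\delta/200$ in total variation.
\end{lemma}
\begin{proof}
\emph{Line 1.} Let $\bar M=nF+\beta I$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We have $\beta\ge h$, and the condition number of $\bar M$ is at most $n+1$. Draw standard Gaussian vectors $z_1,z_2$, and compute $u=\bar M^tz_1$ and $u'=\bar M^tz_2$ in $t=O(h\log(nd/\delta))$ passes.

Except with probability $\delta/400$, the norms of $z_1,z_2$ are at most $(d/\delta)^{O(1)}$, and the leading $1\times1$ and $2\times2$ minors of $(z_1,z_2)$ in the eigenbasis are at least $(\delta/d)^{O(1)}$ in absolute value. Then $\|u\|$ and the area $\|u\wedge u'\|$ are within factors $(d/\delta)^{O(1)}$ of $\lambda_1^t$ and $(\lambda_1\lambda_2)^t$. So $\hat\lambda_2=(\|u\wedge u'\|/\|u\|)^{1/t}$ is accurate enough. Storing $O(t\log(nd/\delta))=\tO(1)$ bits per number makes rounding negligible. If the test passes, then $\lambda_2\le6\beta$.

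\emph{A preconditioner.} Normalize $u$ and put $M_1=\bar Muu^\top\bar M/(u^\top\bar Mu)$. We have
\[
x^\top(\bar M-M_1)x=\min_{a\in\R}(x-au)^\top\bar M(x-au).
\]
This implies $0\preceq\bar M-M_1\preceq3\lambda_2I$. Indeed, if $\lambda_1\le2\lambda_2$, take $a=0$. Otherwise $u$ is within $2^{-t}(d/\delta)^{O(1)}$ of a top eigenvector, and we take $a=\langle u,x\rangle$. Hence $M_0=M_1+\beta I$ satisfies $M_0/2\preceq\bar M\preceq18M_0$, and it is stored as one vector.

Let $M=M(X)$, with at most $h$ records removed. Since $\nu\le\beta$ and $h\le\beta$,
\[
M\preceq\bar M\preceq M+2\beta I\preceq(1+2\beta/\nu)M .
\]
So the spectrum of $M_0^{-1/2}MM_0^{-1/2}$ lies in a known interval whose endpoints have ratio $O(\beta/\nu)=O(\rho/(k\lambda))$. The truncated Chebyshev expansion of $1/x$ on this interval applies $M^{-1}$ to accuracy $(\delta/(nd))^{C}$ with degree $\tO(\sqrt{\rho/(k\lambda)})$. Each step takes one pass. The three-term recurrence keeps $O(1)$ vectors and amplifies rounding errors at most quadratically in the degree, so $\tO(1)$ bits per number suffice.

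\emph{Line 5, matrix-free version.} We use random projections as in~\cite{ss}. In one pass, sample $z\sim\cN(0,M)$ as a Gaussian combination of the records in $X$ plus $\cN(0,\nu I)$. Then compute $y=M^{-1}z$. We have $\langle g_i,y\rangle\sim\cN(0,g_i^\top M^{-1}g_i)$. Averaging the squares over $O(h^2\log(nh/\delta))$ parallel copies gives all the estimates in one more pass, with failure probability at most $\delta/(1600h)$. The solver's error is negligible in relative terms, because $\|g_i\|^2\le\|M\|\,g_i^\top M^{-1}g_i$. There are at most $3h+1$ calls, and each uses fresh randomness.

\emph{Line 5, sketched version.} We use the identity
\[
g_i^\top M(X)^{-1}g_i=\min_a\Big\{\|a\|^2+\nu^{-1}\Big\|g_i-\sum_{j\in X\cap J}a_jg_j\Big\|^2\Big\}.
\]
Let $\Psi$ be a normalized Gaussian matrix with $O(h^2(|J|+\log(n/\delta)))$ rows, read from the tape. Except with probability $\delta/200$, it preserves squared norms within a factor $(1+1/h)^{1/4}$ on each of the $n$ spaces $\mathrm{span}(g_i,(g_j)_{j\in J})$. Replacing every record by its sketch then preserves the minimum within the same factor, for all $X$. The first pass stores $\Psi g_j$ for $j\in J$, to inverse polynomial precision, in $\tO(k^2)$ bits. Each call then takes one pass.

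\emph{Output.} One pass accumulates $\sum_iw_ig_i+\sigma\sum_{j\in J}\sqrt{w_j}\,\xi_jg_j$ for standard Gaussians $\xi_j$. Independent noise $\cN(0,\sigma^2\nu I)$ is added last. A rounding error of norm $e$ in the accumulator therefore costs at most $e/(\sigma\sqrt\nu)$ in total variation.
\end{proof}

\section{Privacy Analysis}
\label{app:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix $J$, which is independent of the data. Consider an ideal algorithm that runs the whole loop, replaces any missing or inaccurate estimate by the exact value, and does not round the output. By Lemma~\ref{lem:impl}, it is within total variation distance $\delta/100$ of the real one on every dataset. So it suffices to show that the ideal algorithm is $(\epsilon,\delta/2)$-DP.

Take two datasets that differ at index $i^*$, and mark the quantities of the second with primes. We compare the two runs for arbitrary accurate estimates in each. Indistinguishability then passes to the mixtures over the estimates.

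\emph{First test.} The eigenvalue $\lambda_2(nF+\beta I)\ge h$ changes by at most $1$. Together with the two estimation errors, this changes the tested statistic by at most $3$.

\emph{Second test.} We have $\theta_0\le2/(C_2h)$, and $\theta_\ell\le10\theta_0$ for $\ell\le2h+2$. Call $X$ \emph{$\ell$-good} if $g_i^\top M(X)^{-1}g_i\le\theta_\ell$ for all $i\in X$. Unions of $\ell$-good sets are $\ell$-good, so there is a largest one, $X_\ell$, and these sets increase with $\ell$.

While the working set contains $X_\ell$, no member of $X_\ell$ is removed at level $\ell$. The set left at the end of that level is $(\ell+1)$-good. By downward induction,
\[
X_\ell\subseteq\hat X_\ell\subseteq X_{\ell+1}.
\]
If $X$ is $\ell$-good, then $M(X\setminus\{i^*\})\succeq(1-\theta_\ell)M(X)$. Since $\theta_\ell\le1/(h+1)$, the set $X\setminus\{i^*\}$ is $(\ell+1)$-good for both datasets. Consequently,
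\begin{equation}
\label{eq:interlace}
\hat X_\ell\setminus\{i^*\}\subseteq\hat X'_{\ell+2}\qquad(0\le\ell\le2h-2),
\end{equation}
and the same holds with the datasets exchanged. So the scores differ by at most $3$. If either run can pass the test, both scores are less than $h$, which we now assume.

\emph{Weights.} Fewer than $h$ entries of $w$ are less than $1$, and likewise for $w'$. By \eqref{eq:interlace}, $|w_i-w_i'|\le2/h$ for $i\ne i^*$. Put $w^\circ_i=\min\{w_i,w'_i\}$ for $i\neq i^*$, and $w^\circ_{i^*}=0$. Then $\|w-w^\circ\|_1\le3$. The quantities $\sum_iw_i^\circ g_i$ and $M^\circ=M(w^\circ)$ are the same for both datasets.

The support $\hat X_{2h}$ of $w$ is $(2h+1)$-good. Hence
\[
M:=M(w)\succeq(1-10\theta_0h)M(\hat X_{2h})\succeq M(\hat X_{2h})/2,
\]
and $g_i^\top M^{-1}g_i\le20\theta_0$ whenever $w_i>0$.

\emph{Release.} Compare $\cN(\sum_iw_ig_i,\sigma^2M)$ with $\cN(\sum_iw_i^\circ g_i,\sigma^2M^\circ)$. An affine map turns them into $\cN(0,I)$ and $\cN(v,I-E)$, where
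\[
\|v\|^2\le180\theta_0/\sigma^2,\qquad E\succeq0,\qquad\Tr(E)\le60\theta_0 .
\]
Their log-likelihood ratio at $x$ has absolute value
\[
O\big(\Tr(E)+x^\top Ex+|\langle(I-E)^{-1}v,x\rangle|+\|v\|^2\big).
\]
Under either law, Gaussian and chi-square tail bounds make this $O(\Lambda\Tr(E)+\sqrt\Lambda\|v\|+\|v\|^2)$, except with probability $\delta/100$. For large $C_2$ and $C_3$ it is at most $\epsilon/8$.

The same argument applies to $w'$. So the two releases are $(\epsilon/4,\delta/30)$-indistinguishable. Composition with the two tests shows that the ideal algorithm is $(\epsilon,\delta/2)$-DP.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
Lemma~\ref{lem:impl} gives the resource bounds. Let the dataset lie in $\cD(k,\rho)$. Since $\lambda\ge d^{-2}$, we have $g_i^\top(F+\lambda I)^{-1}g_i\le k$ for all $i$. We claim that, with probability at least $0.99$,
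\[
|J|\le2qn\qquad\text{and}\qquad M([n])\succeq\tfrac12qn(F+\lambda I).
\]
This is immediate for $q=1$. Otherwise the first inequality is a scalar Chernoff bound. For the second we use the matrix Chernoff bound~\cite{tropp}: independent positive semidefinite matrices of order at most $n$ and norm at most $a$, whose expectations sum to $I$, have sum at least $I/2$ except with probability $ne^{-1/(8a)}$. Apply it on the span of the records, after whitening by $qn(F+\lambda I)$ and splitting the ridge term into small deterministic pieces. Here $a=k/(qn)=1/(C_2h)$ and $h\ge2\ln n$, which proves the claim.

On this event, $[n]$ is $0$-good. If the estimates are accurate, nothing is removed and the score is $0$. Also $\lambda_2(nF+\beta I)\le2\beta$, so the statistic in Line~1 is at most $1$. Both tests pass, and all weights equal $1$. The output is then $\bar g$ plus centered Gaussian noise with expected squared norm
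\[
\frac{\sigma^2\,\Tr M([n])}{n^2}\le\frac{2C_3k\Lambda}{qn\epsilon^2}\cdot\frac{qn(2+d\lambda)}{n^2}=O\Big(\frac{kd\lambda\Lambda}{n^2\epsilon^2}\Big),
\]
where we used $d\lambda\ge1$. Markov's inequality gives (a). It also gives (b), where $\lambda=1/d$.
\end{proof}

\end{document}
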